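\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=4pt,itemsep=2pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
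\DeclareMathOperator{\diag}{diag}

\title{Linear Programming in the Bit Complexity of\\ Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent We give a deterministic algorithm that solves a linear program with $n$ variables, $d\le n$ equations, and integer data exactly in $\tO(n^\omega L)$ bit operations. Here $2^L$ is a given bound on the minors of the constraint matrix and on the remaining data, and $\omega$ is any constant above the exponent of matrix multiplication. Up to logarithmic factors, this is the cost of one product of $n\times n$ matrices with $L$-bit entries. The fastest previous algorithms use $\tO(n^\omega L)$ \emph{arithmetic} operations, and known finite-precision analyses lose a second factor $L$ for the word length. A randomized version uses $\tO(nd^{\omega-1}L)$ bit operations. The method also solves feasible semidefinite programs of order $n$ with $L$-bit data and a given trace bound, up to error $2^{-L}$ in the objective and the equations, in $\tO(n^{2\omega}L)$ bit operations with high probability. This requires no strict feasibility, nondegeneracy, or conditioning assumption. Our starting point is the Koml\'os algorithm of Anand and Chen \cite{AC26}, which uses short numbers and shares one matrix computation among a batch of steps. We show that, after rescaling at the current point, a batch of $k$ interior-point steps can be run on the first $\tO(k)$ bits of the instance. Nesting such batches, as in fast gcd algorithms, makes the amortized word length polylogarithmic.
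\end{abstract}

\section{Introduction}
\label{sec:intro}

Given $A\in\mathbb Z^{n\times d}$, $b\in\mathbb Z^d$, and $c\in\mathbb Z^n$, linear programming asks for optimal solutions of
\begin{equation}
 \min\{c^\top x: A^\top x=b,\ x\ge0\}
 \qquad\text{and}\qquad
 \max\{b^\top y: Ay\le c\}.
 \label{eq:lp}
\end{equation}
Its complexity is usually expressed through a parameter $L$ that bounds the bit length of the minors of $A$ and of the entries of $b$ and $c$. Karmarkar's algorithm \cite{Kar84} performs $O(n^{3.5}L)$ arithmetic operations on numbers of $O(L)$ bits. The parameter $L$ is thus paid twice. The duality gap must be halved $O(L)$ times, and each halving involves linear systems whose condition number can reach $2^{\Theta(L)}$. The second payment is substantial. Even a matrix of signs can have $L$ of order $n\log n$.

Later work reduced the dependence on the dimension. Cohen, Lee, and Song \cite{CLS21} matched the exponent of matrix multiplication known at the time, van den Brand \cite{Bra20} made their bound deterministic, and Jiang, Song, Weinstein, and Zhang \cite{JSWZ21} improved its lower-order terms. A recent preprint \cite{Truly26} removes those terms with a randomized algorithm, so that a halving costs $\tO(n^\omega)$ arithmetic operations. These bounds do not include the word length. Analyses that do include it, such as that of Ghadiri, Peng, and Vempala \cite{GPV23}, contain a product of two precision parameters, which is $L^2$ in the worst case.

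For the Koml\'os problem, Anand and Chen \cite{AC26} reach matrix-multiplication time with no such loss. Their target has a constant margin, so they round the input once and then work with polylogarithmically many bits. The margin of a linear program can be $2^{-\Theta(L)}$, and no single rounding to short numbers preserves its solution. We show that a hierarchy of roundings does.

\subsection{Main Result}
We count bit operations on a random-access machine with fast integer arithmetic. The notation $\tO$ hides factors polylogarithmic in the dimensions and the precision. Throughout, $\omega$ is any fixed number larger than the exponent of matrix multiplication over $\mathbb Q$. One may take $\omega=2.373$, or any $\omega>9/4$ by the preprint \cite{OAI26}.

\begin{theorem}
\label{thm:lp}
Let $1\le d\le n$. Suppose we are given an integer $L\ge\log_2(2n)$ such that all minors of $A$ and all entries of $b$ and $c$ have absolute value at most $2^L$. In $\tO(n^\omega L)$ bit operations, a deterministic algorithm returns exact optimal solutions of both programs in \eqref{eq:lp}, or correctly reports that the first is infeasible, or that it is unbounded. A randomized algorithm does the same in $\tO(nd^{\omega-1}L)$ bit operations with probability at least $1-(2n)^{-10}$.
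\end{theorem}

For polynomially bounded entries, Hadamard's inequality gives $L=O(d\log 2n)$. Exact linear programming then takes $\tO(n^{\omega+1})$ bit operations, where the bound $\tO(n^\omega L^2)$ gives $\tO(n^{\omega+2})$.

The saving does not depend on polyhedral structure.

\begin{theorem}
\label{thm:sdp}
Let $C,A_1,\dots,A_d$ be symmetric integer matrices of order $n$, with $1\le d\le n(n+1)/2$. Let $b\in\mathbb Z^d$, and let $\rho$ and $L\ge\log_2(2n)$ be positive integers. Suppose that $\rho$ and all entries of the data have absolute value at most $2^L$, and that the program
\[
 \mathrm{OPT}=\min\{\ip CX:\ \ip{A_i}X=b_i\ (i\le d),\ \tr X\le\rho,\ X\succeq0\}
\]
is feasible. One can compute a rational $X\succeq0$ with
\[
 \tr X\le\rho,\qquad \ip CX\le\mathrm{OPT}+2^{-L},\qquad \max_i|\ip{A_i}X-b_i|\le2^{-L}
\]
in $\tO(n^{2\omega}L)$ bit operations with probability at least $1-(2n)^{-10}$, or deterministically in $\tO(\sqrt n\,(dn^\omega+d^{\omega-1}n^2)L)$ bit operations. If the data are diagonal and $d\le n$, both running times of Theorem~\ref{thm:lp} apply with this $L$.
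\end{theorem}

To our knowledge, this is the first bound for semidefinite programming that is polynomial in the dimensions and nearly linear in the number of digits, with no regularity assumption on the optimum. For $d=\Theta(n^2)$ it reads $\tO(d^\omega L)$.

\begin{remark}
The diagonal case of Theorem~\ref{thm:sdp} includes solving, to $L$ digits, a linear system with $L$-bit entries and condition number $2^L$. We know no bound below $\tO(n^\omega L)$ for that task, but we prove no lower bound. Linear systems with short entries can be solved exactly in less time than Theorem~\ref{thm:lp} gives \cite{Sto05}. For very tall linear programs and for semidefinite programs with $d\ll n^2$, the best arithmetic counts have a better dependence on the dimensions than ours. In those ranges our improvement concerns large $L$.
\end{remark}

\subsection{Proof Overview}
An interior-point method keeps a feasible primal--dual pair $(X,S)$ whose product is comparable to $\mu I$, and drives $\mu$ to zero. Near the end, $X$ and $S$ are badly conditioned. However, the cone has a symmetry that takes any such pair to a well-conditioned one with $\mu=1$. We call the pair at which we apply this symmetry an \emph{anchor}. At an anchor we also replace the constraints by a well-conditioned basis of their span. The result is an equivalent instance with no ill-conditioning, although writing it down still takes many bits.

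Suppose we plan a \emph{batch} of $k$ steps from the anchor. During the batch, $\mu$ stays above $2^{-k}$. Orthogonality of the primal and dual spaces bounds $X$ and $S$ above by a polynomial in $n$, and centrality then bounds them below by $2^{-k}/\mathrm{poly}(n)$. Hence digits beyond position $k+O(\log n)$ have a negligible relative effect, and we discard them (Proposition~\ref{prop:anchor}). The truncated instance may have an entirely different optimum. It is faithful only for the next $k$ steps.

To run the batch, we split it in two and recurse, building a new anchor before each half. The second anchor is built from the instance of the whole batch, so it recovers the digits that the first half discarded. If $\cT$ is the arithmetic cost of an anchor, the bit cost satisfies
\[
 \mathrm{cost}(k)=2\,\mathrm{cost}(k/2)+\tO(\cT k).
\]
All actual steps occur at the leaves, on short numbers. Absolute errors would be amplified exponentially by the rescalings. We therefore measure errors in Thompson's metric, which rescaling preserves, so that they only add along a branch of the recursion.

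It remains to make a leaf cheap. A Newton step reduces $\mu$ by a factor $1-\Omega(n^{-1/2})$, which gives the deterministic semidefinite bound. For the other bounds we reduce $\mu$ by a constant factor using a single projection matrix and $\tO(n)$ inexpensive moves. The plan of following one inversion by coordinate mirror descent appears for linear programs in \cite{Truly26}. We need versions that run on short numbers and that are deterministic, or fast for tall matrices, or valid for semidefinite programs. Section~\ref{sec:steps} derives all three from one identity.

\subsection{Related Work}
Running many steps of an algorithm on leading digits goes back to Lehmer's gcd algorithm \cite{Leh38}. Its recursive form is due to Knuth \cite{Knu70} and Sch\"onhage \cite{Sch71}, and Novocin, Stehl\'e, and Villard \cite{NSV11} carried it to lattice reduction. Our recursion has the same shape. The terms anchor and batch, and the aim of making one computation valid throughout a batch, come from \cite{AC26}.

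Finite-precision interior-point methods are analyzed in \cite{CP02,dKV16,GPV23}, and the underlying matrix computations in \cite{DDH07,ABGZ24}. Iterative refinement \cite{GS20} also calls a low-precision solver repeatedly. It rescales the right-hand side and the cost but keeps the constraint matrix, and therefore keeps its ill-conditioning. The operation counts of Tardos \cite{Tar86} and of Vavasis and Ye \cite{VY96} depend on $A$ alone. A recent preprint \cite{Strong26} announces a strongly polynomial algorithm, with an operation count of degree $50$ in the dimension.

In the arithmetic model, tall linear programs take $\tO(nd+d^{2.5})$ operations per digit \cite{BLL21}. We borrow the use of heavy hitters on dyadic time intervals from this line of work \cite{BLSS20}. Coordinate mirror descent for matrix games is studied in \cite{CJST20}. For semidefinite programs, the arithmetic counts, up to factors depending on the accuracy, are about $d^\omega+d^{9/4}$ when $d=\Theta(n^2)$ \cite{HJSTZ22} and $n^{13/4+o(1)}$ when $d=\Theta(n)$ \cite{SDP26}; see also \cite{JKLPS20,SZ26}. Random sketches are prepared by one matrix product in \cite{LSZ19,AC26}, as they are in our semidefinite step.

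\subsection{Notation}
The space $\cE$ consists either of the diagonal or of the symmetric real $n\times n$ matrices, with $\ip XS=\tr(XS)$. We identify diagonal matrices with vectors. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, so on diagonal matrices these are the $\ell_\infty$ and $\ell_2$ norms. For $d\le\dim\cE$, set
\[
 \cT=nd^{\omega-1}\quad\text{(diagonal case)},\qquad
 \cT=dn^\omega+d^{\omega-1}n^2\quad\text{(symmetric case)}.
\]
A number has \emph{$p$ bits} if it is an integer multiple of $2^{-p}$ of absolute value at most $2^p$. Two $r\times r$ matrices with $p$-bit entries can be multiplied exactly in $\tO(r^\omega p)$ bit operations.

The total number of steps is a power of two $K$. We put $\ell=\lceil\log_2(nK)\rceil+C_0$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in Sections~\ref{sec:algorithm}--\ref{sec:steps} do not depend on $C_0$, and $\tO$ hides powers of $\ell$.

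\section{The batched path-following algorithm}
\label{sec:algorithm}
We first describe instances and steps in a form that is invariant under scaling. We then state the truncation guarantee and give the recursion.

\subsection{The primal--dual framework}
A \emph{pair} $Z=(X,S)$ consists of two positive definite elements of $\cE$. An \emph{instance} $\cI$ consists of an injective linear map $B:\R^d\to\cE$ and a \emph{base pair} $(X_\cI,S_\cI)$. With $\cV=\operatorname{range}B$, a pair is \emph{feasible} if
\[
 X\in X_\cI+\cV^\perp,\qquad S\in S_\cI+\cV.
\]
If $(X,S)$ and $(X',S')$ both satisfy these affine conditions, then $\ip{X-X'}{S-S'}=0$, that is,
\begin{equation}
 \ip X{S'}+\ip{X'}S=\ip XS+\ip{X'}{S'}.
 \label{eq:orth}
\end{equation}
A pair has \emph{size $p$} if its entries have $p$ bits and $X,S\succeq2^{-p}I$. An instance has size $p$ if its base pair does, the entries of $B$ have $p$ bits, and $\sigma_{\min}(B)\ge2^{-p}$. It is \emph{normalized} if the singular values of $B$ lie in $[1/2,2]$ and $I/4\preceq S_\cI\preceq4I$.

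The \emph{distance} between two pairs is the least $\eta$ such that
\[
 e^{-\eta}X\preceq X'\preceq e^\eta X,\qquad e^{-\eta}S\preceq S'\preceq e^\eta S.
\]
This is Thompson's metric. We use three elementary facts about it.
\begin{itemize}
\item If $X,S\succeq aI$, then perturbations of norm $\delta\le a/2$ move the pair by distance at most $2\delta/a$.
\item If $X,S\preceq aI$, then a move by distance $\eta\le1$ has Frobenius norm $O(a\eta\sqrt n)$.
\item A move by distance $\eta$ changes each ordered eigenvalue of $XS$ by a factor at most $e^{2\eta}$, by Weyl's monotonicity principle.
\end{itemize}

A \emph{scaling} with multiplier $\mu>0$ is a map
\[
 \Gamma(X,S)=(\mu^{-1}G^{-\top}XG^{-1},\ GSG^\top),
\]
where $G$ is invertible, and diagonal in the diagonal case. The instance $\Gamma\cI$ has the scaled base pair and the map $y\mapsto G(By)G^\top$. A scaling preserves feasibility and distances, and divides the eigenvalues of $XS$ by $\mu$.

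Fix a \emph{neighborhood}, meaning a permutation-invariant set $\cN\subseteq[1/2,25n]^n$ that contains $\ones$. A pair is \emph{$\mu$-centered} if the vector of eigenvalues of $XS/\mu$ lies in $\cN$. It is \emph{$(\mu,\eta)$-centered} if it is within distance $\eta$ of a $\mu$-centered pair, and \emph{$\eta$-feasible} if it is within distance $\eta$ of a feasible pair. These two nearby pairs need not be the same.

\begin{definition}
\label{def:step}
A \emph{step rule} has a neighborhood $\cN$, a cost $\mathcal S$, and a rate $\gamma\in[1/2,1)$ with $O(\ell)$ bits. It receives a normalized instance of size $O(\ell)$ whose base pair is $(1,2^{-\ell})$-centered. In $\tO(\mathcal S)$ bit operations it returns a pair of size $O(\ell)$ within distance $2^{-6\ell}$ of a feasible $\gamma$-centered pair. A randomized rule may fail with probability $2^{-20\ell}$.
\end{definition}

\subsection{A short instance for a whole batch}
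The next proposition replaces an instance of size $p$ by one of size $q$, where $q$ can be much smaller than $p$.

\begin{proposition}[Truncation at an anchor]
\label{prop:anchor}
Let $p\ge q\ge12\ell$. Let $\cI$ and $Z$ have size $O(p)$, and let $\mu>0$ have $O(p)$ bits. Suppose $Z$ is $2^{-5\ell}$-feasible and $(\mu,\eta)$-centered, with $\eta\le2^{-\ell}$. In $\tO(\cT p)$ bit operations one can compute a scaling $\Gamma$ with multiplier $\mu$ and a normalized instance $\widehat\cI$ of size $O(q)$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The base pair $\widehat Z$ of $\widehat\cI$ is $(1,\eta+2^{-2\ell})$-centered.
\item Let $2^{12\ell-q}\le\nu\le1$, and let $Z'$ be feasible for $\widehat\cI$ and $(\nu,1)$-centered. Then both matrices of $Z'$ have eigenvalues between $\Omega(\nu/n^2)$ and $O(n^2)$, and $\Gamma^{-1}Z'$ is $O(n^42^{-q}/\nu)$-feasible for $\cI$.
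\item Given any pair of size $O(p)$, one can compute in $\tO(\cT p)$ bit operations a pair of size $O(p)$ within distance $2^{-q}$ of its image under $\Gamma^{-1}$.
\end{enumerate}
The constants in the size $O(q)$ and in \textup{(ii)} are absolute.
\end{proposition}

We write $\textsc{Anchor}(\cI,Z,\mu,q)$ for this computation. The proof is in Section~\ref{sec:analysis}.

\subsection{Nested batches}
Algorithm~\ref{alg:advance} performs $k$ steps from a pair at level $\mu$. The operation $\textsc{Round}_q$ rounds a pair to a dyadic grid with $O(q)$ fractional bits, with Frobenius error at most $2^{-q}$.

\begin{algorithm}[ht]
\caption{$\textsc{Advance}(\cI,Z,\mu,k)$, for $k$ a power of two}
\label{alg:advance}
\small
\begin{algorithmic}[1]
\State Set $q\gets k+12\ell$ and $(\Gamma,\widehat\cI)\gets\textsc{Anchor}(\cI,Z,\mu,q)$. Let $\widehat Z$ be the base pair of $\widehat\cI$.
\If{$k=1$}
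 \State Let $Z_2$ be the output of the step rule on $\widehat\cI$.
\Else
 \State $Z_1\gets\textsc{Round}_q(\textsc{Advance}(\widehat\cI,\widehat Z,1,k/2))$.
 \State $Z_2\gets\textsc{Round}_q(\textsc{Advance}(\widehat\cI,Z_1,\gamma^{k/2},k/2))$.
\EndIf
\State \Return the approximation of $\Gamma^{-1}Z_2$ from Proposition~\ref{prop:anchor}(iii).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Amortized word length]
\label{thm:recursion}
Fix a step rule with rate $\gamma$ and cost $\mathcal S$. Let $\cI$ have size $p\ge\ell$, let $\mu>0$ have $p$ bits, and suppose the base pair is $(\mu,2^{-2\ell})$-centered. In
\[
 \tO\bigl(\cT p+(\cT+\mathcal S)K\bigr)
\]
bit operations, one can compute a pair of size $\tO(p+K)$ within distance $2^{-p}$ of a feasible $(\mu\gamma^K,1)$-centered pair. For a randomized rule, the failure probability is at most $K2^{-20\ell}\le(2n)^{-10}$.
\end{theorem}

The precision $p$ and the number of steps $K$ enter this bound as a sum. Running every step at full precision would give their product.

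\section{Analysis of the recursion}
\label{sec:analysis}

\subsection{Matrix computations at a given precision}
Anchors require inverting ill-conditioned matrices in time nearly linear in the precision. Such bounds follow from logarithmically stable linear algebra \cite{DDH07}. We give a direct proof of the form we need, which is also a small instance of our recursion.

\begin{lemma}[Whitening]
\label{lem:whiten}
Let $H\succeq2^{-p}I$ be symmetric of order $r$ with $p$-bit entries, where $p\ge\log_2(2r)$. In $\tO(r^\omega p)$ bit operations one can compute a matrix $G$ with $O(p)$-bit entries such that $I/2\preceq GHG^\top\preceq2I$, and one can compute $H^{-1}$ to error $2^{-p}$.
\end{lemma}
\begin{proof}
After multiplying by a power of four, assume $I\preceq H\preceq2^kI$ with $k=O(p)$. Fix a polynomial $\pi$ with dyadic coefficients such that $t\pi(t)^2\in[0.9,1.1]$ on $[1/2,2^{17}]$. We recurse on $k$.

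Round $H$ to a matrix $\widehat H$ with $O(k+\log2r)$ bits and $H\preceq\widehat H\preceq H+I/10$. If $k\le16$, set $G_3=I$. Otherwise let $j=\lfloor k/4\rfloor$. Recursively compute $G_1$ for $H_1=I+4^{-j}\widehat H$, and then $G_2$ for $H_2=4G_1\widehat HG_1^\top$. Since $H_1/2\preceq\widehat H\preceq4^jH_1$, we have
\[
 I\preceq H_1\preceq2^{k-2j+2}I,\qquad I\preceq H_2\preceq2^{2j+3}I.
\]
Both exponents are at most $k/2+4$. Set $G_3=2G_2G_1$, so that $G_3\widehat HG_3^\top=G_2H_2G_2^\top$.

In both cases, $G=\pi(G_3\widehat HG_3^\top)G_3$ satisfies $0.8I\preceq GHG^\top\preceq1.1I$ and $\|G\|\le2$. Rounding $G$ with error $2^{-k-10}$ keeps the required bounds and leaves $O(k+\log2r)$ bits. Each call uses $O(1)$ products at this length. There are $O(\log k)$ levels, and the exponents on each level sum to $O(k)$. This proves the cost.

For the inverse, let $M=GHG^\top$, so that $H^{-1}=G^\top M^{-1}G$. The iteration $N\gets N(2I-MN)$ from $N=I/2$ starts with $\|I-MN\|\le3/4$ and squares this error. So $O(\log p)$ iterations rounded to $O(p)$ bits suffice.
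\end{proof}

Diagonal matrices are whitened and inverted entrywise. A nonsymmetric matrix is inverted through $G^{-1}=(G^\top G)^{-1}G^\top$. Now consider a \emph{fixed formula}, made of a constant number of sums, products, and inverses, whose inputs and intermediate values have norm $2^{O(p)}$. Each operation amplifies small errors by $2^{O(p)}$. Hence the formula can be evaluated to error $2^{-p}$ with $O(p)$-bit numbers, at $\tO(p)$ times its arithmetic cost.

\subsection{Truncation and error propagation}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
\emph{Construction.} Write $Z=(X,S)$. Let $G$ whiten $S$, and let $\Gamma$ be the scaling given by $G$ and $\mu$. Both $G$ and $G^{-1}$ have norm $2^{O(p)}$. Thus $\Gamma^{-1}$ is a fixed formula, and it maps pairs of size $O(p)$ to pairs with eigenvalues at least $2^{-O(p)}$. This proves (iii).

Compute the scaled map $\widetilde B$ and its Gram matrix $\widetilde B^*\widetilde B$ exactly. The least eigenvalue of the latter is at least $2^{-O(p)}$. Let $G'$ whiten it. Then $\widetilde BG'^\top$ has the same range as $\widetilde B$ and singular values in $[2^{-1/2},2^{1/2}]$. Round this map, with operator error $2^{-q}$, to obtain $\widehat B$. The orthogonal projections $P$ and $\widehat P$ onto the ranges of $\widetilde B$ and $\widehat B$ satisfy $\|P-\widehat P\|=O(2^{-q})$.

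Write $\Gamma Z=(\widetilde X,\widetilde S)$, and let $(\widetilde X_\cI,\widetilde S_\cI)$ be the scaled base pair. The orthogonal projection of $\Gamma Z$ onto the affine spaces of $\Gamma\cI$ is
\[
 X^\circ=\widetilde X-P(\widetilde X-\widetilde X_\cI),\qquad
 S^\circ=\widetilde S_\cI+P(\widetilde S-\widetilde S_\cI).
\]
These are fixed formulas, since $P=\widetilde B(\widetilde B^*\widetilde B)^{-1}\widetilde B^*$ can be applied one factor at a time. Let $\widehat Z=(\widehat X,\widehat S)$ approximate them to Frobenius error $2^{-q}$ with $O(q)$ fractional bits, and let $\widehat\cI=(\widehat B,\widehat Z)$. The matrix products have arithmetic cost $O(\cT)$, so the bit cost is $\tO(\cT p)$.

\emph{The base pair.} The eigenvalues of $\widetilde S$ lie in $[1/2,2]$, and $\Gamma Z$ is $(1,\eta)$-centered. So the eigenvalues of $\widetilde X$ lie between $\Omega(1)$ and $O(n)$. A feasible pair of $\Gamma\cI$ lies within distance $2^{-5\ell}$ of $\Gamma Z$, hence within $O(n^{3/2}2^{-5\ell})$ in Frobenius norm. The projection $(X^\circ,S^\circ)$ is at least as close. Therefore $\widehat Z$ is within distance $O(n^{3/2}2^{-5\ell})\le2^{-2\ell}$ of $\Gamma Z$. This proves (i), and shows that $\widehat\cI$ is normalized and has size $O(q)$.

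\emph{Later pairs.} Let $Z'=(X',S')$ be as in (ii). By \eqref{eq:orth},
\[
 \ip{X'}{\widehat S}+\ip{\widehat X}{S'}=\ip{X'}{S'}+\ip{\widehat X}{\widehat S}=O(n^2).
\]
Since $\widehat X,\widehat S\succeq\Omega(1)I$, both $X'$ and $S'$ have trace $O(n^2)$. Centrality gives $X'\succeq\Omega(\nu)S'^{-1}\succeq\Omega(\nu/n^2)I$, and likewise for $S'$. Feasibility for $\widehat\cI$ gives $\widehat P(X'-\widehat X)=0$, so
\[
 \|P(X'-X^\circ)\|_F\le\|(P-\widehat P)(X'-\widehat X)\|_F+2^{-q}=O(n^22^{-q}).
\]
The same bound holds for $(I-P)(S'-S^\circ)$. Subtracting these two terms from $X'$ and $S'$ gives a feasible pair of $\Gamma\cI$ at distance $O(n^42^{-q}/\nu)$ from $Z'$. Applying $\Gamma^{-1}$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recursion}]
Run $\textsc{Advance}$ on $\cI$ and its base pair with $k=K$, and assume that no call to the step rule fails. Let $\epsilon=2^{-6\ell}$. Call the input of a call at depth $i\ge0$ \emph{valid} if its pair is $2^{-5\ell}$-feasible and $(\mu,(i+1)2^{-2\ell})$-centered, where $\mu$ is that call's level. The root input is valid. We prove by induction on $j$ that a call with valid input and $k=2^j$ returns a pair that is $e_j$-feasible and $(\mu\gamma^k,e_j)$-centered, where $e_j=3(j+1)\epsilon$. Note that $e_j+\epsilon\le2^{-5\ell}$ and $(i+2)2^{-2\ell}\le2^{-\ell}$, because $i,j\le\log_2K$.

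By Proposition~\ref{prop:anchor}(i), the pair $\widehat Z$ is $(1,(i+2)2^{-2\ell})$-centered. It is exactly feasible for $\widehat\cI$. Part (ii) applies to every level $\nu\in[\gamma^k,1]$, since $\gamma^k\ge2^{-k}=2^{12\ell-q}$.

If $j=0$, the step rule applies. If $j>0$, the first recursive call has valid input. Its output is close to a feasible $(\gamma^{k/2},1)$-centered pair, so it obeys the eigenvalue bounds in (ii). Rounding therefore moves it by distance at most $\epsilon$ and gives a pair $Z_1$ of size $O(q)$. So the second call has valid input too, and the same argument applies to its output.

In both cases, with $e_{-1}=0$, the pair $Z_2$ is $(e_{j-1}+\epsilon)$-feasible for $\widehat\cI$ and $(\gamma^k,e_{j-1}+\epsilon)$-centered. Apply (ii) to the nearby feasible pair. Passing from $\widehat\cI$ to $\cI$ costs a further distance $O(n^42^{-12\ell})\le\epsilon$, and the approximation of $\Gamma^{-1}$ costs at most $\epsilon$. This completes the induction.

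The root output is feasible only to about $5\ell$ digits. To obtain $p$ digits, build one more anchor at it, with level $\mu\gamma^K$ and $q=p+12\ell$, and return the approximation of $\Gamma^{-1}\widehat Z$. Parts (i)--(iii), with $Z'=\widehat Z$ and $\nu=1$, give the claim.

Every non-root call of length $k$ receives an instance and a pair of size $O(k+\ell)$, with an absolute constant, and a level with $O(k\ell)$ bits. Its work outside its subcalls is therefore $\tO(\cT k)$. There are $K/k$ calls of length $k$ and $K$ calls to the step rule. The root and the final anchor cost $\tO(\cT(p+K))$.
\end{proof}

\section{Step rules on short numbers}
\label{sec:steps}

\begin{proposition}
\label{prop:steps}
The following step rules exist.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In the symmetric case, a deterministic rule with $\gamma=1-\Theta(n^{-1/2})$ and cost $\cT$.
\item In the diagonal case, rules with $\gamma=17/32$: a deterministic one of cost $n^\omega$, and a randomized one of cost $nd^{\omega-1}$.
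\item In the symmetric case, a randomized rule with $\gamma=17/32$ and cost $n^{2\omega}$.
\end{enumerate}
\end{proposition}

\subsection{The Newton step}
\begin{proof}[Proof of Proposition~\ref{prop:steps}(a)]
This is the classical logarithmic-barrier step; compare \cite{RV92}. Take $\cN=\{\lambda:\|\lambda-\ones\|_2\le1/4\}$, and let $1-\gamma$ be a power of two in $(\frac1{20\sqrt n},\frac1{10\sqrt n}]$. For the base pair $(X,S)$, solve
\[
 B^*(S^{-1}(By)S^{-1})=B^*(S^{-1}-X/\gamma)
\]
for $y$, and set $S^+=S+By$ and $X^+=\gamma(S^{-1}-S^{-1}(By)S^{-1})$. This pair satisfies the affine conditions.

For the analysis, scale by $G=S^{-1/2}$, so that $S=I$. Then $\Delta=By$ is the orthogonal projection of $I-X/\gamma$ onto $\cV$. The hypothesis gives $\|X-I\|_F\le0.3$, so $\|\Delta\|_F\le(0.3+0.1)/0.9<1/2$. The new pair $(\gamma(I-\Delta),I+\Delta)$ is positive definite. Its product is $\gamma(I-\Delta^2)$, and $\|\Delta^2\|_F\le1/4$. Hence it is feasible and $\gamma$-centered. In the original coordinates it has eigenvalues $\Theta(1)$ and is given by a fixed formula of arithmetic cost $O(\cT)$. So $O(\ell)$ bits suffice.
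\end{proof}

\subsection{A long step with one projection}
For (b) and (c), take $\cN=\{\lambda:\lambda\ge\ones,\ \sum_i\lambda_i\le25n\}$. Multiply both matrices of the base pair by two, and call the result $(X_0,S_0)$. The hypotheses of Definition~\ref{def:step} give
\[
 \lambda_{\min}(X_0S_0)\ge3.99,\quad \ip{X_0}{S_0}\le101n,\quad X_0,S_0\succeq I/3,\quad \tr X_0,\ \tr S_0\le303n.
\]
We seek a $(17/8)$-centered pair that is feasible for this base pair. Halving both of its matrices then completes the step.

Let $P$ be the orthogonal projection onto $\cV$. A \emph{query point} $\Xi\in\cE$ defines
\[
 X=e^{\Xi},\qquad S=e^{-\Xi},\qquad R=P(X-X_0)-(I-P)(S-S_0).
\]
The matrix $R$ is the residual of Douglas--Rachford splitting. We have $X-R\in X_0+\cV^\perp$ and $S+R\in S_0+\cV$, so \eqref{eq:orth} gives
\begin{equation}
 g:=\ip{S_0}{X-R}+\ip{X_0}{S+R}=\ip{X_0}{S_0}+n+\ip R{X-S}-\|R\|_F^2.
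 \label{eq:identity}
\end{equation}
Bars denote averages of these quantities over a finite sequence of query points.

\begin{lemma}
\label{lem:finish}
If $\|\bar R\|\le1/300$ and $\bar g\le106n$, then
\[
 X^+=\tfrac12(X_0+\bar X-\bar R),\qquad S^+=\tfrac12(S_0+\bar S+\bar R)
\]
form a feasible $(17/8)$-centered pair with $X^+,S^+\succeq I/7$.
\end{lemma}
\begin{proof}
The affine conditions hold by averaging. For $a\ge0$, we have $\lambda_{\min}(XS)\ge a^2$ exactly when $\bigl(\begin{smallmatrix}X&aI\\aI&S\end{smallmatrix}\bigr)\succeq0$. So $\sqrt{\lambda_{\min}(XS)}$ is monotone, homogeneous, and superadditive on pairs. In particular, it is at least one for $(\bar X,\bar S)$. Since $X^+\succeq\frac12(0.99X_0+\bar X)\succeq I/7$, and likewise for $S^+$,
\[
 \lambda_{\min}(X^+S^+)\ge\tfrac14(0.99\sqrt{3.99}+1)^2>17/8.
\]
By \eqref{eq:orth}, $\ip{X^+}{S^+}=\bar g/2\le53n<25n\cdot17/8$.
\end{proof}

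We generate query points by following the mirror-descent flow $\dot\Theta=-R$ approximately. Set $T=\ell^2$ and $U=208nT$. Let $h$ be the power of two with $1/2<hn\ell^8\le1$, and let $J=T/h=\tO(n)$. Then $hU=O(\ell^{-6})$ and $\log U\le2\ell$. A \emph{walk} has states $\Theta^0=0,\dots,\Theta^J$ and query points $\Xi^0,\dots,\Xi^{J-1}$. The latter define $X^u,S^u,R^u,g^u$. The potential is $W^t=\tr(e^{\Theta^t}+e^{-\Theta^t})\ge2n$.

\begin{lemma}
\label{lem:energy}
Suppose that, for some $t\le J$,
\begin{align}
 &\Bigl\|\Theta^t+h\sum_{u<t}R^u\Bigr\|\le1,\label{eq:track}\\
 &W^t\le2n-h\sum_{u<t}\ip{R^u}{X^u-S^u}+\frac h2\sum_{u<t}\|R^u\|_F^2+nT.\label{eq:descent}
\end{align}
Then
\begin{equation}
 W^t+h\sum_{u<t}\|R^u\|_F^2\le U.
 \label{eq:cap}
\end{equation}
If $t=J$, then also $\|\bar R\|=O(1/\ell)$ and $\bar g\le103n$.
\end{lemma}
\begin{proof}
Substituting \eqref{eq:identity} into \eqref{eq:descent} gives
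\begin{equation}
 W^t+h\sum_{u<t}\bigl(g^u+\tfrac12\|R^u\|_F^2\bigr)\le2n+103nT.
 \label{eq:energy}
\end{equation}
We have $g^u\ge\ip{X_0-S_0}{R^u}$ and $\|\Theta^t\|\le\log W^t$. Hence \eqref{eq:track} and the inequality $1+\log z\le z$ imply
\[
 -h\sum_{u<t}g^u\le606n(1+\log W^t)\le\tfrac12W^t+606n\log(1212n).
\]
Since $2n+606n\log(1212n)\le nT$, this proves \eqref{eq:cap}. For $t=J$, we obtain $T\|\bar R\|\le1+\log U$. Finally, \eqref{eq:energy} and $W^J\ge2n$ give $\bar g\le103n$.
\end{proof}

\subsection{The diagonal walk}
\begin{proof}[Proof of Proposition~\ref{prop:steps}(b)]
We use lower-case letters and put $w^t=x^t+s^t$. Each coordinate $i$ has a last \emph{refresh time} $t_i$, initially $0$. The query point at time $t$ has coordinates $\theta_i^{t_i}$.

Let $V$, $\hat x^t$, and $\hat s^t$ be $O(\ell)$-bit roundings of $B(B^\top B)^{-1}$, $x^t$, and $s^t$, where a coordinate of $\hat x^t$ or $\hat s^t$ is recomputed only at a refresh. The walk is defined exactly by
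\[
 \hat r^t=BV^\top(\hat x^t+\hat s^t-x_0-s_0)-(\hat s^t-s_0),\qquad \theta^{t+1}=\theta^t-h\hat r^t.
\]
We choose the roundings so that $\|\hat r^t-r^t\|_2\le2^{-10\ell}$ whenever the query point has norm at most $2\ell$. All these numbers then have $O(\ell)$ bits. At time $t\ge1$, before forming the query point, we set $t_i\gets t$ in either of two cases:
\begin{itemize}
\item \emph{age:} $(t-t_i)(\hat x_i^{t-1}+\hat s_i^{t-1})\ge n$;
\item \emph{motion:} $|\theta_i^t-\theta_i^{t-2^j}|\ge\ell^{-2}$ for some $j\ge0$ such that $2^j$ divides $t$.
\end{itemize}
The interval $(t_i,t]$ is a disjoint union of $O(\ell)$ dyadic intervals, none of which triggered the motion rule. So after the refreshes, $|\theta_i^t-\theta_i^{t_i}|=O(1/\ell)$.

\emph{Correctness.} We prove \eqref{eq:cap} by induction on $t$. Suppose it holds at all earlier times. For $u<t$ we then have $w_i^u\le U$, $\|w^u\|_1\le2U$, and $\|\hat r^u\|_2\le3U$. In particular, one move changes a coordinate by $O(\ell^{-6})$.

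Cut $[0,t]$ at the refresh times of coordinate $i$. On a piece $[a,a']$, the values $x_i=e^{\theta_i^a}$ and $s_i=e^{-\theta_i^a}$ are constant. The motion rule gives $|\delta|\le1$ for $\delta=\theta_i^{a'}-\theta_i^a$, and the age rule gives $(a'-a)w_i\le2n+w_i\le2U$. Since $e^{\pm\delta}\le1\pm\delta+\delta^2$, the contribution of $i$ to the potential grows by at most
\[
 (x_i-s_i)\delta+w_i\delta^2\le-h\sum_{a\le u<a'}\hat r_i^u(x_i-s_i)+2Uh^2\sum_{a\le u<a'}(\hat r_i^u)^2.
\]
Sum over pieces and coordinates. As $hU=O(\ell^{-6})$ and $\|\hat r^u-r^u\|_2\le2^{-10\ell}$, we obtain \eqref{eq:descent}. The same rounding bound gives \eqref{eq:track}. Lemma~\ref{lem:energy} completes the induction, and Lemma~\ref{lem:finish} gives the required pair.

\emph{Refreshes.} The age rule fires $O(\sum_u\|w^u\|_1/n)=\tO(n)$ times. For each $j$, Cauchy--Schwarz and \eqref{eq:cap} give
\begin{equation}
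 \sum_{0<t\le J,\ 2^j\mid t}\|\theta^t-\theta^{t-2^j}\|_2^2\le Jh^2\sum_{u<J}\|\hat r^u\|_2^2=O(TU)=\tO(n).
 \label{eq:windows}
\end{equation}
So the motion rule also fires $\tO(n)$ times. We accumulate the averages of $\hat x^t$ and $\hat s^t$ at refresh times. With $-\theta^J/T$ in place of $\bar r$, they give the pair of Lemma~\ref{lem:finish} to the required accuracy.

\emph{Deterministic implementation.} Form $BV^\top$ in $\tO(n^\omega)$ bit operations. A refresh updates $\hat r$ using one column of this matrix. A move, including both tests, costs $\tO(n)$. So the walk costs $\tO(n^2)$.

\emph{Randomized implementation.} Computing $V$ costs $\tO(nd^{\omega-1})$. Write $\theta^t=h(\sigma^t-B\zeta^t)$, where
\[
 \sigma^t=\sum_{u<t}(\hat s^u-s_0),\qquad \zeta^t=\sum_{u<t}V^\top(\hat x^u+\hat s^u-x_0-s_0)\in\R^d.
\]
Computing and storing all $\zeta^t$ costs $\tO(d)$ per move and per refresh. Each $\sigma_i^t$ is piecewise affine in $t$, with breakpoints at the refreshes of $i$. So any current or past $\theta_i^t$ can be read in time $\tO(d)$. A priority queue implements the age rule.

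For the motion rule, draw a random sign matrix $\Phi$ with $O(\ell)$ rows and $n$ columns, and build a balanced binary tree on $[n]$. For a node $v$, let $\Phi_v$ be $\Phi$ with the columns outside $v$ set to zero. The node stores $\Phi_vB$ and the piecewise affine function $t\mapsto\Phi_v\sigma^t$. This costs $\tO(nd)$ initially and $\tO(1)$ per refresh. For $\delta=\theta^t-\theta^{t-2^j}$, we can then compute $\Phi_v\delta$ in time $\tO(d)$.

The walk defined above does not depend on $\Phi$. By the Johnson--Lindenstrauss lemma for sign matrices \cite{Ach03}, with probability $1-2^{-20\ell}$ these sketches estimate $\sum_{i\in v}\delta_i^2$ within a factor two for all $O(nJ)$ choices of node and dyadic interval. Descend from the root, expand the nodes whose estimate is at least $\ell^{-4}/2$, and test the leaves exactly. This finds every coordinate that triggers the rule and visits $\tO(1+\|\delta\|_2^2)$ nodes. By \eqref{eq:windows}, the walk costs $\tO(nd)$. A run that exceeds this bound is stopped and counted as a failure.
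\end{proof}

\subsection{The semidefinite walk}
We use the following consequence of the uniform smoothness of Schatten norms \cite{BCL94,Pis75}. For martingale differences $D_u$ with values in the $n\times n$ matrices,
\begin{equation}
 \E\Bigl\|\sum_uD_u\Bigr\|^2\le O(\log2n)\sum_u\E\|D_u\|^2.
 \label{eq:smooth}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:steps}(c)]
Here the query points are the states. For $t<J$ and $j\le n$, let $\Phi_{tj}$ be the symmetric part of an independent $n\times n$ matrix of random signs. Set
\[
 \widehat R^t=\frac1n\sum_{j\le n}\ip{\Phi_{tj}}{R^t}\,\Phi_{tj},
\]
and let $\Theta^{t+1}$ be a symmetric $O(\ell)$-bit matrix within $h2^{-10\ell}$ of $\Theta^t-h\widehat R^t$.

\emph{Cost.} The norm of a symmetric matrix can be estimated within a factor two from the trace of an even power of order $O(\log2n)$. We abandon a run if this shows $\|\Theta^t\|>10\ell$. Otherwise, Taylor polynomials of degree $O(\ell)$ give $e^{\pm\Theta^t}$ in $\tO(n^\omega)$ bit operations. Before the run, we approximate all $\tO(n^2)$ matrices $P\Phi_{tj}$ by fast matrix multiplication, at cost $\tO(n^{2\omega})$. Each coefficient
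\[
 \ip{\Phi_{tj}}{R^t}=\ip{P\Phi_{tj}}{X^t+S^t-X_0-S_0}-\ip{\Phi_{tj}}{S^t-S_0}
\]
then costs $\tO(n^2)$. So all the moves together cost $\tO(n^4+n^{\omega+1})\le\tO(n^{2\omega})$.

\emph{Success of one run.} Let $\tau$ be the first time at which \eqref{eq:cap} fails, or $J$ if there is none. The run is not abandoned before $\tau$. For $u<\tau$ we have $W^u\le U$ and $\|R^u\|_F\le2U$. Hence $h\sum_{u<\tau}\|R^u\|_F^2\le U+4hU^2\le2U$.

For fixed symmetric $R$, we have $\E\ip\Phi R\Phi=R$. The standard bounds $\E\|\Phi\|^4=O(n^2)$ and $\E\ip\Phi R^4\le3\|R\|_F^4$ give $\E\|\ip\Phi R\Phi\|^2=O(n)\|R\|_F^2$. So $E^u=\widehat R^u-R^u$ is a martingale difference, and by \eqref{eq:smooth} the conditional mean of $\|E^u\|^2$ is $O(\ell)\|R^u\|_F^2$. Therefore
\[
 h^2\,\E\sum_{u<\tau}\|E^u\|^2=O(\ell hU)=O(\ell^{-5}).
\]
Also $|\ip{E^u}{X^u-S^u}|\le U\|E^u\|$ for $u<\tau$. By \eqref{eq:smooth}, orthogonality of scalar martingale differences, and Markov's inequality, with probability at least $1/2$ we have
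\[
 h^2\sum_{u<\tau}\|E^u\|^2\le\ell^{-4},\qquad
 \Bigl\|h\sum_{u<\tau}E^u\Bigr\|\le\frac1\ell,\qquad
 \Bigl|h\sum_{u<\tau}\ip{E^u}{X^u-S^u}\Bigr|\le\frac U\ell.
\]
On this event, the second bound gives \eqref{eq:track} at $t=\tau$. The first shows that the moves $\Delta^u=\Theta^{u+1}-\Theta^u$ satisfy $\sum_{u<\tau}\|\Delta^u\|^2=O(\ell^{-4})$. The Golden--Thompson inequality and $e^{\pm\Delta}\preceq I\pm\Delta+\Delta^2$ for $\|\Delta\|\le1$ give
\[
 W^{u+1}\le W^u+\ip{\Delta^u}{X^u-S^u}+U\|\Delta^u\|^2.
\]
Summing and using the third bound gives \eqref{eq:descent} at $t=\tau$, since the error is $O(U/\ell)\le nT$. By Lemma~\ref{lem:energy}, \eqref{eq:cap} holds at $\tau$. Thus $\tau=J$, $\|\bar R\|=O(1/\ell)$, and $\bar g\le103n$.

\emph{Repetition.} We accept a run only if estimates of $\|\bar R\|$ and $\bar g$ certify the hypotheses of Lemma~\ref{lem:finish}, and we then round that lemma's pair. A successful run passes this test. So $20\ell$ independent runs suffice.
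\end{proof}

\section{Initialization and exact rounding}
\label{sec:final}

Both theorems use the same penalized program. Introduce a slack block $Y$ and matrices $F_1,\dots,F_d$ on it. In the diagonal case the block has order $2d$, and $F_i=\diag(e_{2i-1}-e_{2i})$. In the symmetric case it has order $n+1$, and the $F_i$ are distinct matrices $e_ae_{a'}^\top+e_{a'}e_a^\top$ with $a<a'$. In both cases the $F_i$ are orthogonal and traceless, with $\|F_i\|=1$ and $\|F_i\|_F^2=2$. For a positive integer $M\le2^{O(L)}$, consider
\begin{equation}
\begin{aligned}
 \text{minimize}\quad&\ip CX+M\tr Y\\
 \text{subject to}\quad&\ip{A_i}X+\ip{F_i}Y=(n+1)b_i\quad(i\le d),\qquad \tr X+\alpha=(n+1)\rho.
\end{aligned}
\label{eq:aux}
\end{equation}
The variable is a positive semidefinite matrix of order $O(n)$ with diagonal blocks $X,\alpha,Y$, and it is diagonal in the diagonal case. Let $B$ be the adjoint of the constraint map. The blocks $\alpha$ and $Y$ ensure $\sigma_{\min}(B)\ge1$, whatever the $A_i$ are.

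Let $E=\frac12\sum_i((n+1)b_i-\rho\tr A_i)F_i$. For a power of two $\Lambda$, take the base pair
\[
 X_\cI=\diag(\rho I,\ \rho,\ \rho\Lambda I+E),\qquad S_\cI=\diag(C+M\Lambda I,\ M\Lambda,\ MI).
\]
The first matrix satisfies the equations of \eqref{eq:aux}, and the second differs from its cost matrix by an element of $\operatorname{range}B$. So the feasible pairs of this instance are the strictly feasible primal--dual pairs of \eqref{eq:aux}, and their inner product is the duality gap.

Dropping $E$ and $C$ gives a pair with product $\mu_0I$, where $\mu_0=\rho M\Lambda$. It lies at distance $2^{O(L)}/\Lambda$ from the base pair. Thus some $\Lambda=2^{O(L)}$ makes the base pair $(\mu_0,2^{-2\ell})$-centered, and the instance has size $O(L)$. This choice is not circular, since $\ell$ depends on $\Lambda$ only through $\log\log\Lambda$.

For any constant $C_1$, Theorem~\ref{thm:recursion} with $p=O(L)$ and $K=O(L/(1-\gamma))$ now yields
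\begin{equation}
 \text{a pair within distance $2^{-C_1L}$ of a feasible $(\mu,1)$-centered pair, where $\mu\le2^{-C_1L}$.}
 \label{eq:output}
\end{equation}
With the rules of Proposition~\ref{prop:steps}, its cost is given by the four bounds in Theorems~\ref{thm:lp} and~\ref{thm:sdp}. Below, the constants in $2^{O(L)}$ do not depend on $C_1$.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Take $M\ge2^{L+1}(2(n+1)\rho\|C\|+1)$. Let $X,\alpha,Y$ be the primal blocks of the exactly feasible pair in \eqref{eq:output}. Its gap is $O(n^2\mu)\le2^{-L-1}$ for large $C_1$. An optimum of the original program, multiplied by $n+1$, extends to a solution of \eqref{eq:aux} with zero slack block. Weak duality gives
\[
 \ip CX+M\tr Y\le(n+1)\mathrm{OPT}+2^{-L-1}.
\]
Hence $|\ip{F_i}Y|\le\tr Y\le2^{-L-1}$, and $X/(n+1)$ meets the requirements with error $2^{-L-1}$. Return the computed approximation of $X$ multiplied by $(1-2^{-C_1L})/(n+1)$. This matrix lies between $0$ and $X/(n+1)$ in the Loewner order, and it changes the objective and each equation by at most $2^{O(L)-C_1L}$.
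\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Use the diagonal case of \eqref{eq:aux} with $\rho=n^22^{2L}+1$. By Cramer's rule, $\rho$ exceeds the coordinate sum of every primal vertex of \eqref{eq:lp}. Expanding along the trace constraint shows that the minors of $B$ are at most $\Delta=(n+1)2^L$ in absolute value. So every nonzero coordinate of a primal vertex of \eqref{eq:aux}, or of the slack of a dual vertex, is at least $1/\Delta$. Take $M=2^{L+2}(n+1)\rho\Delta$.

\emph{The optimal partition.} We follow the standard argument \cite{MY93}. Let $(x,s)$ be the exactly feasible pair in \eqref{eq:output}, and let $y$ be its dual vector. Identity \eqref{eq:orth} with the base pair bounds $x$ and $s$ by $2^{O(L)}$. For optimal $(x^*,s^*)$, it gives $x^\top s^*+s^\top x^*=x^\top s=O(n^2\mu)$. Since $x_is_i=\Omega(\mu)$, we obtain
\[
 x_i^*\le O(n^2)x_i,\qquad s_i^*\le O(n^2)s_i.
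\]
In particular, both optimal faces are bounded. By strict complementarity \cite{GT56}, the coordinates split into a set $\mathcal P$ on which some optimal primal vertex is positive and a set $\mathcal D$ on which the slack of some optimal dual vertex is positive. For $i\in\mathcal P$ we have $x_i=\Omega(1/(n^2\Delta))$ and $s_i\le2^{O(L)}\mu$. The roles are reversed on $\mathcal D$. For large $C_1$, comparing the computed values of $x_i$ and $s_i$ therefore identifies the partition.

\emph{An exact solution of \eqref{eq:aux}.} Find a nonsingular submatrix of $B$ of maximum order among those with rows $\mathcal R\subseteq\mathcal P$, and let $\mathcal Q$ be its set of columns. Define $x'$ to be zero on $\mathcal D$, to have the computed values on $\mathcal P\setminus\mathcal R$, and to satisfy the equations indexed by $\mathcal Q$ exactly. The system restricted to $\mathcal P$ is consistent and has rank $|\mathcal Q|$, so $x'$ satisfies all the equations.

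An approximation of $y$ can be read from the computed slacks on the blocks $\alpha$ and $Y$. Define $y'$ to have these values outside $\mathcal Q$ and to make the slacks on $\mathcal R$ vanish. By consistency and rank again, its slack $s'$ vanishes on all of $\mathcal P$.

The inverse of the submatrix has norm $2^{O(L)}$, so $x'$ and $s'$ differ from $x$ and $s$ by at most $2^{O(L)-C_1L}$. For large $C_1$, the vector $x'$ is positive on $\mathcal P$ and $s'$ is positive on $\mathcal D$. They are feasible and complementary, hence optimal.

These computations cost $\tO(nd^{\omega-1}L)$ bit operations. Indeed, a nonzero minor has $O(L)$ prime divisors. Modulo each of the first $O(L)$ primes, find a largest nonsingular submatrix by fast Gaussian elimination \cite{IMH82}, and keep the largest one found. By Cramer's rule, the solutions of the two square systems have numerators and denominators of $\tO(L)$ bits. Compute these modulo $\tO(L)$ small primes that do not divide the determinant, and use fast Chinese remaindering.

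\emph{The original program.} A vertex of \eqref{eq:aux} with $Y\ne0$ costs at least $M/\Delta-(n+1)\rho2^L$, which is more than any solution with $Y=0$ costs. By the choice of $\rho$, solutions with $Y=0$ exist exactly when the primal program in \eqref{eq:lp} is feasible. So it is infeasible if and only if $x'$ has a nonzero $Y$ block.

Suppose that block is zero. If the multiplier of the trace constraint in $y'$ is zero, then the $X$ block of $x'/(n+1)$ and the other multipliers are feasible and complementary for \eqref{eq:lp}, and we return them. Conversely, if \eqref{eq:lp} has an optimum, an optimal vertex gives an optimum of \eqref{eq:aux} with $\alpha>0$, which forces that multiplier to vanish. A nonzero multiplier therefore shows that the program is unbounded.
\end{proof}

\section*{AI Disclosure}
This paper was written by Claude, an AI system. Its proofs have not been machine-checked.

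\end{document}
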